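# A SHORT PROOF OF SET CONVERGENCE FOR $L_\gamma$ REGULARIZED IDENTIFICATION OF STOCHASTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Guo, Wang, Zhao and Zhang that least squares with an $L_\gamma$ penalty, $0<\gamma<1$, finds the zero parameters of a stochastic system with probability tending to one. The minimizer is compared with three points: the true parameter, and the two points obtained by deleting and by doubling one of its own coordinates. This gives a pathwise inequality, and Markov's inequality finishes the proof. No derivative, martingale limit theorem, or preliminary consistency result is needed, and the assumptions can be weakened. The same inequality yields almost sure set convergence, with or without adaptive weights. Finally, asymptotic normality is proved with a centering term, and an example shows that this term cannot be omitted in general.

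**Key words.** Stochastic system, sparse identification, $L_\gamma$ penalty, bridge estimate, set convergence.

**MSC codes.** 93E12, 93E24, 62J07

## 1. Introduction

Many dynamic models have far more candidate terms than active ones, so identification includes deciding which parameters vanish. Under feedback the regressors depend on past noise, and the eigenvalues of the information matrix may grow at different speeds. A selection theory for such systems cannot rely on independence or stationarity.

In statistics, least squares (LS) with an $L_\gamma$ penalty is called bridge estimation. Its asymptotics for deterministic regressors were developed in [7, 6], and general concave penalties were studied in [3, 12]. Suzuki and Yoshida [10] gave a concise proof of selection consistency when a normalized information matrix has a positive definite limit, and [2] extended it to several rates. In optimization, Nikolova [9] and Chen, Xu and Ye [1] showed that such penalties keep the non-zero entries of a minimizer away from zero.

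For stochastic systems with general regressors, set convergence has been obtained by a weighted $L_1$ penalty [13] and by thresholding the LS estimate [11]. Guo, Wang, Zhao and Zhang [4] treated the $L_\gamma$ penalty. Their main theorem, [4, Theorem 3.10], is the subject of this paper.

**Motivation of this work.** The proof in [4] first establishes strong consistency, then derives a convergence rate by a dyadic decomposition, and finally analyzes the objective near the true parameter. The argument of [10], the shortest we know for a result of this kind, also derives a rate and then uses it in a local analysis. It turns out that one need not locate the minimizer at all. The contributions are the following.

- The main theorem of [4] is proved in full, without appeal to any outside result. Lemma 3.1 and the proof of Theorem 3.2 form the whole argument, which also allows weaker excitation and smaller penalties.
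- With a classical bound of Lai and Wei [8], the same lemma gives the almost sure results of [4]. It also gives almost sure set convergence for the unweighted algorithm.
- The normality statement [4, Theorem 3.11] is shown to need a correction, and a corrected version is proved.

Section 2 states the problem. Section 3 contains the proof and compares it with earlier arguments. Section 4 treats adaptive weights, Section 5 gives applications, and Section 6 concludes.

**Notation.** The Euclidean norm and its operator norm are written $\|\cdot\|$, and $e_j$ is the $j$th coordinate vector. The symbols $O_p$ and $o_p$ denote orders in probability. We set $1/0=\infty$ and $\operatorname{sign}(0)=1$.

## 2. Problem formulation

The system under study is

$$y_{k+1}=\theta^T\varphi_k+w_{k+1},\qquad k\ge0, \tag{2.1}$$

with output $y_{k+1}$, random regressor $\varphi_k\in\mathbb R^p$ and noise $w_{k+1}$. The coordinates are ordered so that $\theta(j)\neq0$ exactly when $j\le q$. Write $\theta=(\theta_{10}^T,0^T)^T$ with $\theta_{10}\in\mathbb R^q$, and $A^*=\{q+1,\dots,p\}$.

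**Problem.** Recover $A^*$ and estimate $\theta_{10}$ from $\{y_{k+1},\varphi_k\}_{k=1}^n$.

**Assumptions.** Let $\mathcal F_k=\sigma\{\varphi_0,\dots,\varphi_k,w_1,\dots,w_k\}$ and

$$\Phi_n=\sum_{k=1}^n\varphi_k\varphi_k^T,\qquad S_n=\sum_{k=1}^n\varphi_kw_{k+1},\qquad \sigma_k^2=E[w_{k+1}^2\mid\mathcal F_k].$$

Let $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ be the extreme eigenvalues of $\Phi_n$. Let $L_n$ be the largest eigenvalue of $E\Phi_n$, denoted $\lambda_{E,\max}(n)$ in [4]. As usual, $\log\lambda_{\max}(n)$ is read as $\ell_n=\max\{1,\log\lambda_{\max}(n)\}$. The assumptions of [4] are as follows.

**(A1)** $\{w_k,\mathcal F_k\}$ is a martingale difference sequence, and $\sup_kE[|w_{k+1}|^{2+\delta}\mid\mathcal F_k]<\infty$ a.s. for some $\delta>0$.

**(A2)** (a) $\ell_n/\lambda_{\min}(n)\to0$ a.s. (b) There are numbers $d_n>0$ with $d_n/\lambda_{\min}(n)=O_p(1)$ and $\sqrt{L_n}/d_n\to0$.

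*Remark 2.1.* Assumption (A1) gives $\sup_k\sigma_k^2<\infty$ a.s., but this supremum need not have a deterministic bound. Assumption (A2)(b) implies $P(\lambda_{\min}(n)>0)\to1$.

## 3. The $L_\gamma$ algorithm and its properties

### 3.1. The algorithm

**Algorithm 3.1** ([4]). Fix $0<\gamma<1$ and penalty parameters $\lambda_n>0$. Let $\beta_n$ be a global minimizer of

$$J_n(\beta)=\sum_{k=1}^n(y_{k+1}-\beta^T\varphi_k)^2+\lambda_n\sum_{j=1}^p|\beta(j)|^\gamma,$$

and put $A_n^*=\{j:\beta_n(j)=0\}$.

Minimizers exist because $J_n$ is continuous and coercive, and any measurable choice is allowed. Write $\beta_n=(\beta_{1n}^T,\beta_{2n}^T)^T$ with $\beta_{1n}\in\mathbb R^q$. The condition on the penalty in [4] is

**(A3)** (a) $\dfrac{\lambda_n}{\lambda_{\min}(n)}\to0$ a.s., (b) $\dfrac{\lambda_n}{\sqrt{L_n}}\to0$, (c) $\dfrac{\lambda_nd_n^{2-\gamma}}{L_n^{2-\gamma/2}}\to\infty$.

If $\lambda_n$ depends on the data, then (b), (c) and condition (3.5) below may be read in probability.

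### 3.2. Theoretical properties

We begin with a deterministic lemma. Put $\kappa=1-2^{\gamma-1}>0$ and $c=\frac12\sum_{j\le q}|\theta(j)|^{\gamma-1}$. When $\lambda_{\min}(n)>0$, define

$$B_n=\|\Phi_n^{-1/2}S_n\|+\frac{c\lambda_n}{\sqrt{\lambda_{\min}(n)}}.$$

**LEMMA 3.1.** *Suppose $\lambda_{\min}(n)>0$. If $\beta_{2n}\ne0$, then*

$$\kappa^{\gamma/2}\lambda_n\le\lambda_{\max}(n)^{\gamma/2}B_n^{2-\gamma}. \tag{3.1}$$

*Whether or not $\beta_{2n}$ vanishes,*

$$\|\beta_n-\theta\|\le 2B_n/\sqrt{\lambda_{\min}(n)}. \tag{3.2}$$

*Proof.* **Step 1: comparison with $\theta$.** For real $a\ne0$ and $b$, we have $|a|^\gamma-|b|^\gamma\le|a|^{\gamma-1}|a-b|$. This is trivial if $|b|\ge|a|$, and otherwise follows from $|b|^\gamma\ge|a|^{\gamma-1}|b|$. Let $u=\beta_n-\theta$ and $x=\|\Phi_n^{1/2}u\|$, so that $\|u\|\le x/\sqrt{\lambda_{\min}(n)}$. Then $J_n(\beta_n)\le J_n(\theta)$ gives

$$\lambda_n\sum_{j>q}|\beta_n(j)|^\gamma\le 2S_n^Tu+2c\lambda_n\|u\|-x^2\le 2B_nx-x^2\le B_n^2. \tag{3.3}$$

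The left side is non-negative, so $x\le2B_n$, and (3.2) follows.

**Step 2: deleting and doubling a coordinate.** Suppose $t=|\beta_n(j)|>0$ for some $j>q$, and let $h=\beta_n(j)e_j$. The linear terms cancel in a second difference, so

$$0\le J_n(\beta_n+h)+J_n(\beta_n-h)-2J_n(\beta_n)=2h^T\Phi_nh-2\kappa\lambda_nt^\gamma. \tag{3.4}$$

From (3.3) and (3.4),

$$\lambda_nt^\gamma\le B_n^2,\qquad \kappa\lambda_nt^{\gamma-2}\le\lambda_{\max}(n).$$

Raise these to the powers $1-\gamma/2$ and $\gamma/2$, respectively, and multiply. The powers of $t$ cancel, leaving (3.1). ∎

The estimate does not appear in (3.1), so it remains only to bound the data. The first sentence of the next theorem is [4, Theorem 3.10].

**THEOREM 3.2.** *Under (A1)–(A3), $P(\beta_{2n}=0)\to1$. Moreover, $\|\beta_n-\theta\|=O_p(\sqrt{L_n}/d_n)$ and $P(A_n^*=A^*)\to1$. All three conclusions remain true if one assumes only (A1), (A2)(b) and*

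$$\lambda_n=O(\sqrt{L_n}),\qquad \lambda_nd_n^{1-\gamma/2}/L_n\to\infty. \tag{3.5}$$

*Proof.* We have $E\lambda_{\max}(n)\le E\operatorname{tr}\Phi_n\le pL_n$. For $K>0$, the sum $\sum_{k=1}^n\varphi_kw_{k+1}\mathbf 1\{\sigma_k^2\le K\}$ has orthogonal terms, so its mean square norm is at most $KpL_n$. It equals $S_n$ when $\sup_k\sigma_k^2\le K$. By Markov's inequality,

$$P(\lambda_{\max}(n)>KL_n)\le\frac pK,\qquad P(\|S_n\|>K\sqrt{L_n})\le\frac pK+P\Big(\sup_k\sigma_k^2>K\Big).$$

Thus $\lambda_{\max}(n)=O_p(L_n)$ and $\|S_n\|=O_p(\sqrt{L_n})$. In particular, (A2)(b) forces $d_n=O(L_n)$. Multiplying the ratio in (A3)(c) by $(L_n/d_n)^{1-\gamma/2}$ then shows that (A3) implies (3.5).

Now assume (3.5). On the event $\{\lambda_{\min}(n)>0\}$, whose probability tends to one,

$$B_n\le\frac{\|S_n\|+c\lambda_n}{\sqrt{\lambda_{\min}(n)}}=O_p\Big(\sqrt{L_n/d_n}\Big),$$

and therefore

$$\lambda_{\max}(n)^{\gamma/2}B_n^{2-\gamma}=O_p\big(L_n/d_n^{1-\gamma/2}\big)=o_p(\lambda_n).$$

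So (3.1) fails with probability tending to one, which proves $P(\beta_{2n}=0)\to1$.

Finally, (3.2) gives $\|\beta_n-\theta\|=O_p(\sqrt{L_n}/d_n)=o_p(1)$. Hence, with probability tending to one, no entry of $\beta_{1n}$ vanishes. ∎

*Remark 3.3.* The proof uses (A1) only through the martingale property and $\sup_k\sigma_k^2<\infty$ a.s. Also, (3.5) is strictly weaker than (A3). Take $\gamma=1/2$, $L_n\asymp n$, $d_n=n^a$ and $\lambda_n=n^\tau$. Then (A3) can hold only if $a>5/6$, whereas (3.5) holds for a suitable $\tau$ whenever $a>2/3$.

This completes the proof of the main theorem. The remaining results are complements, and the almost sure ones use the following classical bound.

**PROPOSITION 3.4** ([8, Lemma 1]). *If (A1) holds and, almost surely, $\Phi_n$ is non-singular for large $n$, then $\|\Phi_n^{-1/2}S_n\|^2=O(\ell_n)$ a.s.*

The first part of the next theorem contains [4, Theorem 3.7].

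**THEOREM 3.5.** *Under (A1), (A2)(a) and (A3)(a),*

$$\|\beta_n-\theta\|=O\left(\sqrt{\frac{\ell_n}{\lambda_{\min}(n)}}+\frac{\lambda_n}{\lambda_{\min}(n)}\right)\to0\quad\text{a.s.}$$

*If in addition*

$$\frac{\lambda_{\max}(n)^{\gamma/2}\ell_n^{1-\gamma/2}}{\lambda_n}\to0,\qquad\frac{\lambda_{\max}(n)^{\gamma/2}\lambda_n^{1-\gamma}}{\lambda_{\min}(n)^{1-\gamma/2}}\to0\quad\text{a.s.}, \tag{3.6}$$

*then, almost surely, $A_n^*=A^*$ for all large $n$.*

*Proof.* Proposition 3.4 gives $B_n=O(\sqrt{\ell_n}+\lambda_n/\sqrt{\lambda_{\min}(n)})$ a.s. The rate follows from (3.2), and so the entries of $\beta_{1n}$ are eventually non-zero. Under (3.6), the right side of (3.1) is $o(\lambda_n)$ a.s., so eventually $\beta_{2n}=0$. ∎

We turn to the limit distribution, with $q\ge1$. Let $\varphi_k^{(1)}$ and $S_n^{(1)}$ consist of the first $q$ entries of $\varphi_k$ and $S_n$, and let $G_n$ be the leading $q\times q$ block of $\Phi_n$. On the event $\{A_n^*=A^*,\ \lambda_{\min}(n)>0\}$, define

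$$b_n=\tfrac12\gamma\lambda_nG_n^{-1}g_n,\qquad g_n(j)=\operatorname{sign}(\beta_n(j))|\beta_n(j)|^{\gamma-1},\quad j\le q.$$

Elsewhere set $b_n=0$.

**THEOREM 3.6.** *Let either set of assumptions of Theorem 3.2 hold. Suppose $\sigma_k^2\to\sigma^2$ a.s. for a constant $\sigma>0$, and there are non-random symmetric positive definite matrices $R_n$ with*

$$R_n^{-1}G_n\xrightarrow{P}I_q,\qquad\max_{k\le n}\|R_n^{-1/2}\varphi_k^{(1)}\|\xrightarrow{P}0.$$

*For non-random $\alpha_n\in\mathbb R^q\setminus\{0\}$, put $s_n^2=\sigma^2\alpha_n^TR_n^{-1}\alpha_n$. Then*

$$s_n^{-1}\alpha_n^T(\beta_{1n}-\theta_{10}+b_n)=s_n^{-1}\alpha_n^TG_n^{-1}S_n^{(1)}+o_p(1)\xrightarrow{d}N(0,1). \tag{3.7}$$

*If $\lambda_n^2/d_n\to0$ in probability, then $b_n$ may be omitted.*

*Proof.* By Theorem 3.2 we may work on the event used to define $b_n$. There the first $q$ partial derivatives of $J_n$ vanish at $\beta_n$, which reads $\beta_{1n}-\theta_{10}+b_n=G_n^{-1}S_n^{(1)}$. The matrix $H_n=R_n^{-1/2}G_nR_n^{-1/2}$ is symmetric and similar to $R_n^{-1}G_n$, so $H_n\xrightarrow{P}I_q$.

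We use the martingale central limit theorem [5, Corollary 3.1] in the following form. Consider a square integrable martingale difference array whose conditional variances have row sums tending in probability to $\sigma^2$. If its conditional absolute moments of order $2+\delta$ have row sums tending in probability to zero, then the row sums of the array converge in law to $N(0,\sigma^2)$.

For non-random unit vectors $v_n$, let $a_{nk}=v_n^TR_n^{-1/2}\varphi_k^{(1)}$. Then $\sum_ka_{nk}^2\xrightarrow{P}1$ and $\max_k|a_{nk}|\xrightarrow{P}0$. With $\sigma_k^2\to\sigma^2$ and (A1), this gives

$$\sum_{k\le n}a_{nk}^2\sigma_k^2\xrightarrow{P}\sigma^2,\qquad\sum_{k\le n}|a_{nk}|^{2+\delta}E[|w_{k+1}|^{2+\delta}\mid\mathcal F_k]\xrightarrow{P}0.$$

Multiply $a_{nk}w_{k+1}$ by the indicator of $\{\sum_{i\le k}a_{ni}^2\sigma_i^2\le\sigma^2+1\}$. This makes the array square integrable and changes its $n$th row with probability tending to zero. Hence $v_n^TZ_n\xrightarrow{d}N(0,\sigma^2)$, where $Z_n=R_n^{-1/2}S_n^{(1)}$. Taking coordinate vectors for $v_n$ shows that $Z_n=O_p(1)$. Taking $v_n=\sigma s_n^{-1}R_n^{-1/2}\alpha_n$ gives

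$$s_n^{-1}\alpha_n^TG_n^{-1}S_n^{(1)}=\sigma^{-1}v_n^TH_n^{-1}Z_n=\sigma^{-1}v_n^TZ_n+o_p(1),$$

which proves (3.7). Lastly, $g_n=O_p(1)$ because $\beta_{1n}\xrightarrow{P}\theta_{10}$. By the Cauchy–Schwarz inequality,

$$|s_n^{-1}\alpha_n^Tb_n|\le\frac{\gamma\lambda_n}{2\sigma}\,(v_n^TH_n^{-1}v_n)^{1/2}\,\frac{\|g_n\|}{\sqrt{\lambda_{\min}(n)}}=O_p\Big(\frac{\lambda_n}{\sqrt{d_n}}\Big).\qquad∎$$

*Remark 3.7.* In [4, Theorem 3.11], (3.7) is asserted under (A1)–(A3) without $b_n$. This is correct when $d_n\asymp L_n$, since (A3)(b) then gives $\lambda_n^2/d_n\to0$. It fails in general, as the following example shows.

Take $\gamma=1/2$, $\theta=(1,0)^T$ and i.i.d. $N(0,1)$ noise. Let $\varphi_k=k^{-1/20}e_1$ for odd $k$ and $\varphi_k=e_2$ for even $k$. Then $\Phi_n=\operatorname{diag}(G_n,\lfloor n/2\rfloor)$ with $G_n\asymp n^{0.9}$. With $d_n=n^{0.9}$ and $\lambda_n=n^{0.48}$, (A1)–(A3) hold, the ratio in (A3)(c) being of order $n^{0.08}$. The other hypotheses for (3.7) hold with $R_n=G_n$ and $\alpha_n=1$. However,

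$$s_n^{-1}b_n=\big(\tfrac14+o_p(1)\big)\lambda_n/\sqrt{G_n},\qquad\lambda_n/\sqrt{G_n}\asymp n^{0.03}.$$

By (3.7), $s_n^{-1}(\beta_n(1)-1)\to-\infty$ in probability. The discrepancy comes from the factor $s_n^{-1}$, which is present in [4, (3.41)] but absent from the bound [4, (3.43)].

### 3.3. Comparison with related proofs

**Origin of the ingredients.** Step 1 of Lemma 3.1 is the usual basic inequality of penalized LS, and its bound on $|a|^\gamma-|b|^\gamma$ appears in the proof of [10, Theorem 1]. That proof discards the penalty on the coordinates $j>q$, which is the term kept in (3.3).

Step 2 is a finite difference form of the second order lower bound of [1]; see also [9]. Setting the least cost of a non-zero entry against an upper bound on the penalty is also a known way to limit the number of non-zero entries [1], and [12] has related sparsity bounds. The contribution here is the observation that these two elementary facts prove the theorem of [4] directly.

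**Comparison with the proof in [4].** That proof follows the pattern of [6]. It uses Proposition 3.4 to get strong consistency, a union bound over dyadic shells to get the rate, and a block expansion of $J_n$ to get sparsity. None of these is used for Theorem 3.2.

Two delicate points are also settled. First, [4] works with a deterministic bound on $\sigma_k^2$, which the truncation above makes unnecessary. Second, the positive term in [4, (3.35)] dominates only if the rescaled vector $\beta_{2n}$ is not too small, so very small non-zero values need a separate argument. Inequality (3.4) excludes them.

**Comparison with proofs by first order conditions.** The theorems of [10, 2] assume a convergent normalized information matrix, so they do not cover (A2). Their method, which also appears in [3], can nevertheless be transferred. It needs the same bounds on $S_n$ and $\lambda_{\max}(n)$ and the same comparison with $\theta$, followed by three further steps:

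1. Derive a rate for $\beta_n-\theta$.
2. Differentiate $J_n$ at a non-zero coordinate.
3. Use the rate to bound both that coordinate and the random gradient $\Phi_n(\beta_n-\theta)-S_n$.

Here these steps are replaced by the single line (3.4), whose right side involves neither the noise nor the other coordinates of $\beta_n$. A direct transfer leads to (A3)(c), while Lemma 3.1 leads to the weaker condition (3.5).

## 4. The weighted $L_\gamma$ algorithm and its properties

### 4.1. The algorithm

Let $0<\gamma\le1$, $\mu>0$ and $\epsilon_n=\sqrt{\ell_n/\lambda_{\min}(n)}$.

**Algorithm 4.1** ([4]). Compute the LS estimate $\theta_{n+1}=\Phi_n^{-1}\sum_{k=1}^n\varphi_ky_{k+1}$ and the weights $\pi_n(j)=(|\theta_{n+1}(j)|+\epsilon_n)^{-\mu}$. Let $\widehat\beta_n$ minimize

$$\sum_{k=1}^n(y_{k+1}-\beta^T\varphi_k)^2+\lambda_n\sum_{j=1}^p\pi_n(j)|\beta(j)|^\gamma,$$

and put $\widehat A_n^*=\{j:\widehat\beta_n(j)=0\}$.

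With $\rho_n=\epsilon_n+\sqrt{\lambda_n/\lambda_{\min}(n)}$, parts (a) and (b) of Assumption (B1) in [4] are together equivalent to

$$\epsilon_n^\mu\rho_n^{2-\gamma}\lambda_{\max}(n)/\lambda_n\to0\quad\text{a.s.} \tag{4.1}$$

### 4.2. Theoretical properties

The following result contains [4, Theorems 4.2 and 4.3] and does not need part (c) of (B1).

**THEOREM 4.1.** *Assume (A1) and (A3)(a). If (A2)(a) holds, then $\widehat\beta_n\to\theta$ a.s. If (4.1) holds, then so does (A2)(a), and almost surely $\widehat A_n^*=A^*$ for all large $n$.*

*Proof.* By (A3)(a), $\lambda_{\max}(n)/\lambda_n\to\infty$. So (4.1) forces $\epsilon_n\to0$, which is (A2)(a).

In either case, Proposition 3.4 gives $\|\theta_{n+1}-\theta\|=\|\Phi_n^{-1}S_n\|=O(\epsilon_n)$ a.s. Hence $\pi_n(j)=O(1)$ for $j\le q$, and $1/\pi_n(j)=O(\epsilon_n^\mu)$ for $j>q$. Define $\widehat B_n$ like $B_n$, with $c$ replaced by $\frac12\sum_{j\le q}\pi_n(j)|\theta(j)|^{\gamma-1}$. Then $\widehat B_n=O(\rho_n\sqrt{\lambda_{\min}(n)})$. For $u=\widehat\beta_n-\theta$, Step 1 of Lemma 3.1 gives

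$$\lambda_n\sum_{j>q}\pi_n(j)|\widehat\beta_n(j)|^\gamma\le\widehat B_n^2,\qquad\|\Phi_n^{1/2}u\|\le2\widehat B_n.$$

In particular, $\|u\|=O(\rho_n)\to0$.

Suppose $\widehat\beta_n(j)\ne0$ for some $j>q$. If $\gamma<1$, Step 2 with $\lambda_n\pi_n(j)$ in place of $\lambda_n$ gives

$$\lambda_n\pi_n(j)\le C\lambda_{\max}(n)^{\gamma/2}\widehat B_n^{2-\gamma} \tag{4.2}$$

with $C=\kappa^{-\gamma/2}$. If $\gamma=1$, stationarity in coordinate $j$ gives

$$\lambda_n\pi_n(j)=2|e_j^T(\Phi_nu-S_n)|\le6\lambda_{\max}(n)^{1/2}\widehat B_n,$$

which is (4.2) with $C=6$. The ratio of the right side of (4.2) to its left side is $O(\epsilon_n^\mu\rho_n^{2-\gamma}\lambda_{\max}(n)/\lambda_n)$. Under (4.1), inequality (4.2) therefore fails for all large $n$. Together with $u\to0$, this proves the set convergence. ∎

## 5. Application to typical systems

Both applications in [4] have polynomially growing eigenvalues, so one corollary covers them.

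**COROLLARY 5.1.** *Let $0<\gamma<1$ and $0<a\le1$. Assume (A1), and suppose that $\lambda_{\max}(n)=O(n)$ and $\liminf_n n^{-a}\lambda_{\min}(n)>0$ a.s. If Algorithm 3.1 is run with $\lambda_n=n^\tau$, where*

$$\frac\gamma2<\tau<\frac{a(2-\gamma)-\gamma}{2(1-\gamma)}, \tag{5.1}$$

*then almost surely $\beta_n\to\theta$ and $A_n^*=A^*$ for all large $n$.*

*Proof.* Assumption (A2)(a) is immediate. The upper bound in (5.1) is at most $a$, so (A3)(a) holds. The two inequalities in (5.1) give the two limits in (3.6), and Theorem 3.5 applies. ∎

**Hammerstein systems.** The eigenvalue bounds quoted in [4, Proposition 5.1] correspond to $a=1$. The range (5.1) is then $\gamma/2<\tau<1$.

**Self-tuning regulators.** The bounds quoted in [4, Proposition 5.3], with the excitation chosen in [4, Theorem 5.4], correspond to $a=1-\frac{1-\gamma}{8-2\gamma}$. The range is then $\gamma/2<\tau<1-\frac{2-\gamma}{16-4\gamma}$, which includes $(\gamma/2,7/8]$.

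In both cases [4] obtains set convergence in probability and requires $\tau<1/2$.

## 6. Conclusion

Set convergence of the $L_\gamma$ estimate follows from two facts. Comparison with the true parameter bounds a wrongly selected coordinate from above, and deleting and doubling it bounds it from below. Under the assumptions of [4], and under weaker ones, the two bounds are incompatible with probability tending to one. Since Lemma 3.1 holds for each sample size with explicit constants, it may also be useful when the dimension grows with $n$.
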